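\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{p_{\mathrm{fail}}}
\newcommand{\xs}{x_\star}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Benign Landscape of\\ Smoothed Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed robust phase retrieval estimates a signal from corrupted quadratic measurements by minimizing an $\ell_1$-loss smoothed at a bandwidth $\delta$. The landscape theorem of Zheng and Xue locates the stationary points of this objective under Gaussian sensing and states that every local minimum is close to the signal, up to sign. We give a short, self-contained proof. The residual is a multiple of the product of two exchangeable Gaussian variables. Exchanging them yields one inequality that controls the empirical stationary points both near the signal and far from it, and replaces both the theory of spectral functions and the separate local analysis. The proof covers noiseless data, arbitrary corruptions and bounded noise together. It also removes a logarithm from the noiseless sample size and improves the dependence on the noise level. For the conclusion on local minima, we allow a corrupted proportion of order $\delta$. We show that this order is optimal, so that the threshold in the original statement must be read as depending on $\delta$.
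\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $\xs\in\R^p$, up to sign, given sensing vectors $a_1,\ldots,a_n$ and the intensities $(a_i^\top\xs)^2$. It arises in imaging systems whose detectors record magnitudes only \citep{shechtman}. We consider observations $b_i$ of which a proportion $\pf$ are arbitrary, while the others differ from the true intensities by at most $\gamma$.

For exact data and the least-squares loss, Sun, Qu and Wright \cite{sqw} proved that there are no spurious local minima, and \cite{chlw} reduced the required sample size. For corrupted data, Duchi and Ruan \cite{dr} studied the $\ell_1$-loss, building on the stability bounds of Eldar and Mendelson \cite{em}. Davis, Drusvyatskiy and Paquette \cite{ddp} located the stationary points of that loss through the eigenvalues of $xx^\top-\xs\xs^\top$, and \cite{lrz} recently analyzed those near the signal under heavy-tailed noise. Wang, D\'iaz and Jiang \cite{wdj} showed that the noiseless $\ell_1$-objective has spurious local minima with non-vanishing probability, although its population version has none.

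Zheng and Xue \cite{zx} applied the convolution-type smoothing of \cite{fgh} to the $\ell_1$-loss and called the method smoothed robust phase retrieval (SRPR). Their main result is that SRPR has a benign landscape when $n\gtrsim p\log p$. It is stated for noiseless data, for corruptions, and for corruptions with bounded noise \cite[Theorems 4--6]{zx}. Their proof is the only one we know of. It finds the population stationary points with the spectral function theory of \cite{ddp}, and classifies them by evaluating explicit limits as the bandwidth $\delta$ tends to zero. It then proves concentration for three statistics. A separate argument, based on generalized sharpness and weak convexity, handles the vicinity of the signal, and a further extension handles bounded noise. This paper simplifies the proof in three ways.

Firstly, an elementary inequality (Lemma \ref{lem:exchange}) replaces both the spectral function theory and the local analysis. It applies directly to an empirical stationary point and shows that the point is either within $O(\delta\pf+\gamma)$ of $\pm\xs$ or nearly orthogonal to $\xs$. Corruptions and noise enter together, as one matrix perturbation.

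Secondly, negative curvature at the saddle points follows from one Gaussian integration by parts and the convexity of the loss (Lemma \ref{lem:sphere}). No integral or root has to be evaluated.

Thirdly, the noiseless concentration estimates are all instances of one uniform law (Lemma \ref{lem:ulln}), which needs only $n\gtrsim p$.

The resulting Theorem \ref{thm:main} is somewhat stronger than the original. The factor $\log p$ disappears from the noiseless case and from the location of the stationary points, and the noise contributes $\gamma$ instead of $\sqrt{\delta\gamma}$ to the error. One quantifier needs care. As printed, Theorems 5 and 6 of \cite{zx} fix the admissible proportion of corruptions before $\delta$. For stationary points we prove exactly this. For local minima this literal version is false: Theorem \ref{thm:sharp} constructs a spurious minimum whenever $\pf\geq C_0\delta$. We prove the statement for $\pf\le c_0\delta$, which is therefore the full range up to a constant.

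We keep several ideas from earlier work. Monotonicity along rays and the separate bound for the outliers are from \cite{zx}. Testing the Hessian in the direction $\xs$ follows \cite{sqw,zx}. The factorization of the residual and its use in a small-ball bound follow \cite{em,dr}.

Section \ref{sec:method} sets up the problem, and Section \ref{sec:noiseless} gives the three lemmas on noiseless quantities. Section \ref{sec:noise} states and proves the two theorems, and Section \ref{sec:conclusion} concludes. The Appendix proves the two concentration lemmas.

\section{Methodology}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\E_n$ for the average over $i=1,\ldots,n$, and $\Delta(x)=\min\{\|x-\xs\|,\|x+\xs\|\}$. Positive constants denoted by $c$ or $C$, with or without subscripts, depend only on the kernel $K$.

\subsection{The Framework}

\begin{assumption}\label{ass:data}
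Let $p\geq3$ and $\|\xs\|=1$, and let $a_1,\ldots,a_n$ be independent $\mathcal N(0,I_p)$ vectors. Let $n=n_1+n_2$ and $\pf=n_2/n$. For $i\leq n_1$ we have $|b_i-(a_i^\top\xs)^2|\leq\gamma$, and for $i>n_1$ the value $b_i$ is arbitrary. The $b_i$ may depend on all the sensing vectors.
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel $K$ is an even, bounded, Lipschitz probability density on $\R$ with $K(0)>0$, and $tK(t)$ is bounded and integrable.
\end{assumption}

Both are implied by the hypotheses of \cite[Theorems 4--6]{zx}. For $\delta\in(0,1]$, the SRPR objective is
\[
F_\delta(x)=\E_n\, l_\delta\big((a^\top x)^2-b\big),\qquad
l_\delta(t)=\frac1\delta\int_\R |s|\,K\Big(\frac{t-s}{\delta}\Big)\,ds .
\]

\subsection{Derivatives of the Smoothed Objective Function}

The derivative $\psi_\delta(t):=l_\delta'(t)=2\int_0^{t/\delta}K(s)\,ds$ is odd and nondecreasing, with limits $\pm1$. Assumption \ref{ass:kernel} gives
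\begin{gather}
\psi_\delta(t)\geq c\min\{1,t/\delta\}\quad\text{for }t\geq0,\label{eq:psi1}\\
0\leq\psi_\delta'(t)\leq C/\delta,\qquad |t|\,\psi_\delta'(t)\leq C,\qquad
|\psi_\delta'(t)-\psi_\delta'(s)|\leq C|t-s|/\delta^2.\label{eq:psi2}
\end{gather}
We also set $\psi_0=\operatorname{sign}$. Then $(\delta,t)\mapsto\psi_\delta(t)$ is continuous on $[0,1]\times(\R\setminus\{0\})$, and $\psi_\delta\geq\psi_1$ on $[0,\infty)$.

Throughout, $u=a^\top x$ and $v=a^\top\xs$. The analysis compares three symmetric matrices:
\begin{gather*}
A(x)=\E_n\big[\psi_\delta(u^2-b)\,aa^\top\big],\\
M_n(x)=\E_n\big[\psi_\delta(u^2-v^2)\,aa^\top\big],\qquad
M(x)=\E\big[\psi_\delta(u^2-v^2)\,aa^\top\big].
\end{gather*}
Differentiation gives
\begin{equation}\label{eq:deriv}
\nabla F_\delta(x)=2A(x)x,\qquad
\nabla^2F_\delta(x)=2A(x)+4\,\E_n\big[\psi_\delta'(u^2-b)\,u^2aa^\top\big].
\end{equation}
The same formulas hold for the noiseless population objective $f(x)=\E\, l_\delta(u^2-v^2)$, with $M,\E,v^2$ in place of $A,\E_n,b$.

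\section{Landscape Analysis in the Noiseless Case}\label{sec:noiseless}

\subsection{Notations}

Write $x=\rho w$ with $\rho\geq0$ and $\|w\|=1$, and put $\theta=w^\top\xs$ and $\sigma=\sqrt{1-\theta^2}$. Since $\sigma$ is the distance from $\pm\xs$ to the line $\R w$,
\begin{equation}\label{eq:sigma}
\sigma\leq\min\{1,\Delta(x)\}.
\end{equation}
For $x\neq\pm\xs$, let $d_\pm=\|x\pm\xs\|$ and $e_\pm=(x\pm\xs)/d_\pm$. Then
\begin{equation}\label{eq:factor}
u^2-v^2=d_-d_+\,(a^\top e_-)(a^\top e_+),\qquad d_-d_+\geq\Delta(x),
\end{equation}
where the inequality holds because $d_-+d_+\geq2$.

The pair $(v,a^\top w)$ has the law of $(V,Z)$, where $V,Y$ are independent standard normal variables and $Z=\theta V+\sigma Y$. For $\delta\in[0,1]$, define
\[
g(\delta,\rho,\theta)=\E\big[\psi_\delta(\rho^2Z^2-V^2)Z^2\big],\qquad
h(\delta,\rho,\theta)=\frac2\sigma\,\E\big[\psi_\delta(\rho^2Z^2-V^2)\,ZYV^2\big],
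\]
with $|\theta|<1$ whenever $h$ appears. For $\delta>0$ we have
\begin{equation}\label{eq:gh}
w^\top M(x)w=g(\delta,\rho,\theta),\qquad \xs^\top\nabla^2f(x)\,\xs=h(\delta,\rho,\theta).
\end{equation}
The first identity is immediate. For the second, condition on $V$ and apply Stein's identity $\E[Y\varphi(Y)]=\E[\varphi'(Y)]$ to $\varphi(Y)=\psi_\delta(\rho^2Z^2-V^2)Z$. Since $\varphi'=\sigma(\psi_\delta+2\rho^2Z^2\psi_\delta')$, this gives $h=\E[(2\psi_\delta+4\rho^2Z^2\psi_\delta')V^2]$, as required by \eqref{eq:deriv}.

\subsection{Population Landscape}

The first lemma is the main step of the proof. At a stationary point of $F_\delta$, it applies with $B=A(x)$.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $x\notin\{0,\xs,-\xs\}$, and let $B$ be any symmetric matrix with $Bx=0$. Then
\[
|\theta|\,\big|e_-^\top Be_+\big|\leq\sigma\,\|B-M(x)\|.
\]
\end{lemma}

\begin{proof}
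The variables $a^\top e_-$ and $a^\top e_+$ are jointly Gaussian, centered and of equal variance, so they are exchangeable. By \eqref{eq:factor}, exchanging them does not change $u^2-v^2$. Hence
\[
e_+^\top M(x)e_+=e_-^\top M(x)e_-.
\]
Put $q=e_-^\top Be_+$. Since $2x=d_-e_-+d_+e_+$, we have $d_-Be_-=-d_+Be_+$. Thus $e_+^\top Be_+=-qd_-/d_+$ and $e_-^\top Be_-=-qd_+/d_-$, and so
\[
(e_+-e_-)^\top\big(B-M(x)\big)(e_++e_-)=q\,\frac{d_+^2-d_-^2}{d_-d_+}=\frac{4\rho\,\theta q}{d_-d_+}.
\]
Finally, $e_-^\top e_+=(\rho^2-1)/(d_-d_+)$ and $d_-^2d_+^2=(\rho^2-1)^2+4\rho^2\sigma^2$, so
\[
\|e_+-e_-\|\,\|e_++e_-\|=2\sqrt{1-(e_-^\top e_+)^2}=\frac{4\rho\,\sigma}{d_-d_+}.
\]
Comparing the last two displays proves the lemma.
\end{proof}

For example, $e_-^\top M(x)e_+>0$ by \eqref{eq:factor}. Taking $B=M(x)$ therefore shows that the stationary points of $f$ other than $\pm\xs$ are orthogonal to $\xs$. This is the conclusion for which \cite{ddp,zx} use spectral functions. The next lemma describes the points that are nearly orthogonal to $\xs$ and nearly stationary in the radial direction.

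\begin{lemma}\label{lem:sphere}
There are constants $R\geq1$ and $\kappa>0$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(a)] $g(\delta,R,\theta)\geq1/2$ for all $\delta\in[0,1]$ and $|\theta|\leq1$.
\item[(b)] For each $\delta\in[0,1]$, the function $g(\delta,\cdot,0)$ has a unique zero $\rho_\delta$ in $[0,\infty)$, and $\inf_\delta\rho_\delta>0$. We write
\[
S_0=\{x\in\R^p: x^\top\xs=0,\ \|x\|=\rho_\delta\}.
\]
\item[(c)] For each $\epsilon>0$ there is $t_\epsilon\in(0,1/2]$, depending only on $K$ and $\epsilon$, such that for all $\delta\in[0,1]$ and $\rho\leq R$,
\[
|\theta|+|g(\delta,\rho,\theta)|\leq t_\epsilon\quad\Longrightarrow\quad
\dist(x,S_0)\leq\epsilon\ \text{ and }\ h(\delta,\rho,\theta)\leq-\kappa .
\]
\end{enumerate}
\end{lemma}

The set $S_0$ is the sphere of \cite{zx}, where the same radius is denoted by $u(\delta)$.

\begin{proof}
(a) The marginal laws of $Z$ and $V$ are fixed, so $\rho^2Z^2-V^2\to\infty$ in probability as $\rho\to\infty$, uniformly in $\theta$. Since $|\psi_\delta|\leq 1$ and $\psi_\delta\geq\psi_1$ on $[0,\infty)$, it follows that $\psi_\delta(\rho^2Z^2-V^2)\to1$ in $L^2$, uniformly in $(\delta,\theta)$. By Cauchy--Schwarz, $g\to1$ uniformly.

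(b) At each point of $Q=[0,1]\times[0,R]\times[-\frac12,\frac12]$ we have $\rho^2Z^2\neq V^2$ almost surely. By dominated convergence, $g$ and $h$ are continuous on $Q$. For $\theta=0$ we have $Z=Y$, and $g$ is negative at $\rho=0$ and positive at $\rho=R$. It is strictly increasing in $\rho$: the integrand is nondecreasing, and it changes sign between $\rho$ and $\rho'>\rho$ on the event $\rho^2Y^2<V^2<\rho'^2Y^2$. So there is a unique zero $\rho_\delta\in(0,R)$. The set
\[
\Gamma=\{(\delta,\rho_\delta,0):0\leq\delta\leq1\}
\]
is the zero set of $|\theta|+|g|$ in $Q$, so it is compact. Hence $\delta\mapsto\rho_\delta$ is continuous and has a positive minimum.

(c) On $\Gamma$ we have $g=0$ and $Z=Y$. Since $V^2-1$ is centered and independent of $Y$,
\begin{align*}
\frac h2=\frac h2-g&=\E\big[Y^2\,\psi_\delta(\rho^2Y^2-V^2)\,(V^2-1)\big]\\
&=\E\Big[Y^2\big\{\psi_\delta(\rho^2Y^2-V^2)-\psi_\delta(\rho^2Y^2-1)\big\}(V^2-1)\Big]<0 .
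\end{align*}
Indeed, the last integrand is nonpositive because $\psi_\delta$ is nondecreasing, as in Chebyshev's association inequality, and it is negative when $V^2<\rho^2Y^2<1$. Define $\kappa$ by $\max_\Gamma h=-2\kappa$.

The quantity $\dist(x,S_0)^2=\rho^2\theta^2+(\rho\sigma-\rho_\delta)^2$ is a continuous function on $Q$ that vanishes on $\Gamma$. The part of $Q$ where $\dist(x,S_0)\geq\epsilon$ or $h\geq-\kappa$ is therefore compact and disjoint from $\Gamma$. On that part, $|\theta|+|g|$ exceeds some $t_\epsilon\in(0,1/2]$.
\end{proof}

\subsection{From the Population to the Sample}

We use the following uniform law. It expresses the known principle that all low-dimensional projections of a Gaussian sample look Gaussian when $n/p$ is large; see \cite{bm,mz} for quantitative results of this kind. The Appendix gives a direct proof.

\begin{lemma}\label{lem:ulln}
Let $\phi:\R^3\to\R$ be continuous, with $\phi(s)/(1+s_1^2+s_2^2+s_3^4)$ bounded. For all $r,\eta>0$ there is $N=N(\phi,r,\eta)$ such that, if $n\geq Np$, then with probability at least $1-N/n$,
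\[
\sup_{\|y\|,\|z\|\leq r}\big|(\E_n-\E)\,\phi(a^\top y,a^\top z,v)\big|\leq\eta .
\]
\end{lemma}

Fix $\delta\in(0,1]$ and $\eta\in(0,1/160]$. We apply the lemma with $r=R$ to the three functions
\[
\psi_\delta(s_1^2-s_3^2)\,s_2^2,\qquad \psi_\delta'(s_1^2-s_3^2)\,s_1^2s_3^2,\qquad \min\{1,s_1^2s_2^2\}.
\]
The second is at most $Cs_3^2+Cs_3^4/\delta$, by \eqref{eq:psi2} and the identity $s_1^2=(s_1^2-s_3^2)+s_3^2$. Thus there is $N=N(K,\delta,\eta)$ such that, for $n\geq Np$, with probability at least $1-N/n$,
\begin{align}
\|M_n(x)-M(x)\|&\leq\eta &&\text{for all }\|x\|\leq R,\label{eq:E1}\\
\big|(\E_n-\E)\big[\psi_\delta'(u^2-v^2)u^2v^2\big]\big|&\leq\eta &&\text{for all }\|x\|\leq R,\label{eq:E2}\\
e_-^\top M_n(x)e_+&\geq c_1\min\{1,\Delta(x)/\delta\} &&\text{for all }x\neq\pm\xs.\label{eq:E3}
\end{align}
To see \eqref{eq:E3}, put $W=(a^\top e_-)(a^\top e_+)$. By \eqref{eq:psi1} and \eqref{eq:factor},
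\[
e_-^\top M_n(x)e_+=\E_n\big[\psi_\delta(d_-d_+W)\,W\big]\geq c\min\{1,\Delta(x)/\delta\}\;\E_n\min\{1,W^2\}.
\]
Each factor of $W$ lies in $[-\frac12,\frac12]$ with probability at most $2/5$, so $P(|W|\geq1/4)\geq1/5$. Hence $\E_n\min\{1,W^2\}\geq1/80-\eta\geq1/160$.

\section{Empirical Landscape in the Presence of Noise}\label{sec:noise}

\subsection{Benign Landscape and Its Range of Validity}

We measure the two kinds of error by the single number
\[
\beta=\pf+\gamma/\delta .
\]
The noiseless case $\beta=0$ is included in what follows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:kernel} hold, and let $\delta\in(0,1]$ and $\epsilon>0$. There are positive constants $r_0=r_0(K)$, $c_0=c_0(K)\leq1$, $\beta_\epsilon=\beta_\epsilon(K)$ and $N=N(K,\epsilon,\delta,\pf)$ such that the following hold, where
\[
\mathcal V=\{x\in\R^p:\Delta(x)\leq r_0(\delta\pf+\gamma)\}.
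\]
\begin{enumerate}
\item[(a)] If $\beta\leq\beta_\epsilon$ and $n\geq Np$, then with probability at least $1-N/n$, every stationary point of $F_\delta$ lies in
\[
\mathcal V\cup\{0\}\cup\{x\in\R^p:\dist(x,S_0)\leq\epsilon\}.
\]
\item[(b)] If $\beta\leq c_0\delta$ and $n\geq Np\log p$, then with probability at least $1-N/n$, every stationary point $x\notin\mathcal V$ satisfies
\[
\xs^\top\nabla^2F_\delta(x)\,\xs\leq-c_0 .
\]
In particular, every local minimum of $F_\delta$ lies in $\mathcal V$. When $\beta=0$, the condition $n\geq Np$ suffices.
\end{enumerate}
\end{theorem}

The failure probability $N/n$ is within each of the bounds in \cite{zx}, all of which contain a term of order $1/n$. The three versions stated there follow with $\delta_0=1$.
\begin{itemize}
\item \emph{Noiseless data} \cite[Theorem 4]{zx}. Here $\beta=0$ and $\mathcal V=\{\xs,-\xs\}$. These two points are global minima because $l_\delta\geq l_\delta(0)$.
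\item \emph{Corruptions} \cite[Theorem 5]{zx}. Here $\gamma=0$, and $\mathcal V$ has radius at most $r_0\delta\pf/(1-\pf)$. The claim on stationary points holds for $\pf\leq\beta_\epsilon$, and the claim on local minima for $\pf\leq c_0\delta$.
\item \emph{Corruptions and bounded noise} \cite[Theorem 6]{zx}. If $\pf\leq c_0\delta/2$ and $\delta\geq\sqrt{2/c_0}\,\sqrt\gamma$, then (b) applies. Since $\gamma\leq\delta$, the radius of $\mathcal V$ is at most $2r_0\max\{\sqrt{\delta\gamma},\,\delta\pf/(1-\pf)\}$.\footnote{The set displayed in \cite[Theorem 6]{zx} has $\Delta(x)\geq$ where $\Delta(x)\leq$ is meant; compare Section 2.5(d) of that paper.}
\end{itemize}

The threshold for $\pf$ in (b) depends on $\delta$, as does the bound on the contribution of the outliers in \cite[Lemma 9(b)]{zx}. The next result shows that this dependence cannot be removed or improved in order. It is not used in the proof of Theorem \ref{thm:main}.

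\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{ass:data} and \ref{ass:kernel}, there is $C_0=C_0(K)$ with the following property. Fix $p$, $\delta\in(0,1]$, a rational $\pf\in[C_0\delta,1)$ and $x_0\in S_0$. Let $b_i=(a_i^\top\xs)^2$ for $i\leq n_1$ and $b_i=(a_i^\top x_0)^2$ for $i>n_1$. Then, with probability tending to one as $n\to\infty$, $F_\delta$ has a local minimum $x$ with $\Delta(x)>1$.
\end{theorem}

For any fixed $\pf\in(0,1)$, the radii in \cite[Theorems 5 and 6]{zx} tend to zero with $\delta$. Theorem \ref{thm:sharp} thus rules out a threshold independent of $\delta$ in their claims on local minima.

\subsection{Proof of Theorem \ref{thm:main}}

The errors in the data are controlled by two standard bounds, which are proved in the Appendix.

\begin{lemma}\label{lem:cov}
There is an absolute constant $C$ such that, for a fixed set $I$ of $k$ indices, each of the following holds with probability at least $1-C/k$:
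\[
\text{(i)}\ \ \Big\|\sum_{i\in I}a_ia_i^\top\Big\|\leq Ck\ \text{ if }k\geq p;\qquad\quad
\text{(ii)}\ \ \Big\|\sum_{i\in I}v_i^2a_ia_i^\top\Big\|\leq Ck\ \text{ if }k\geq p\log p .
\]
\end{lemma}

Let $\eta\in(0,1/160]$ be a constant, chosen below in terms of $K$ and $\epsilon$ only. We work on the event where \eqref{eq:E1}--\eqref{eq:E3} hold and where Lemma \ref{lem:cov}(i) holds for the whole sample and, if $\pf>0$, for the $n_2=\pf n$ outliers. For part (b) with $\beta>0$, we also require Lemma \ref{lem:cov}(ii) for these index sets. For a suitable $N$, the event has probability at least $1-N/n$ under the stated conditions on $n$. It depends only on the sensing vectors, and the rest of the proof is deterministic.

By \eqref{eq:psi2}, $|\psi_\delta(u_i^2-b_i)-\psi_\delta(u_i^2-v_i^2)|$ is at most $C\gamma/\delta$ for an inlier. It is at most $2$ for an outlier. Lemma \ref{lem:cov}(i) and \eqref{eq:E1} give
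\begin{equation}\label{eq:pert}
\begin{aligned}
\|A(x)-M_n(x)\|&\leq C_1\beta &&\text{for all }x,\\
\|A(x)-M(x)\|&\leq\mu:=\eta+C_1\beta &&\text{for all }\|x\|\leq R.
\end{aligned}
\end{equation}
Set $r_0=2C_1/c_1$. Choose $\eta$ and $\beta_\epsilon$ so small that $\beta\leq\beta_\epsilon$ implies
\[
r_0\beta\leq1\qquad\text{and}\qquad(1+2/c_1)\,\mu\leq t_\epsilon .
\]
In particular, $\mu<1/2$.

\medskip
\noindent\textbf{Proof of (a).} Let $x=\rho w\notin\mathcal V\cup\{0\}$ be stationary, so that $A(x)w=0$.

First, we bound the norm. The function
\[
t\mapsto w^\top A(tw)w=\E_n\big[\psi_\delta\big(t^2(a^\top w)^2-b\big)(a^\top w)^2\big]
\]
is nondecreasing on $[0,\infty)$ and vanishes at $t=\rho$. At $t=R$ it is at least $1/2-\mu>0$, by \eqref{eq:gh}, \eqref{eq:pert} and Lemma \ref{lem:sphere}(a). Hence $\rho<R$, and
\[
|g(\delta,\rho,\theta)|=\big|w^\top(M(x)-A(x))w\big|\leq\mu .
\]

Second, we bound the angle. Let $m=\min\{1,\Delta(x)/\delta\}>0$. Since $x\notin\mathcal V$ and $r_0\beta\leq1$, we have $m\geq r_0\beta$. So \eqref{eq:E3} and \eqref{eq:pert} give
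\[
e_-^\top A(x)e_+\geq c_1m-C_1\beta\geq c_1m/2 .
\]
Also $\sigma\leq m$, by \eqref{eq:sigma} and $\delta\leq1$. Lemma \ref{lem:exchange} with $B=A(x)$ now yields $|\theta|\,c_1m/2\leq m\mu$. The factor $m$ cancels, which is why points close to $\pm\xs$ need no separate treatment, and $|\theta|\leq2\mu/c_1$.

Thus $|\theta|+|g|\leq t_\epsilon$, and Lemma \ref{lem:sphere}(c) and \eqref{eq:gh} give
\begin{equation}\label{eq:located}
\dist(x,S_0)\leq\epsilon,\qquad \xs^\top\nabla^2f(x)\,\xs\leq-\kappa .
\end{equation}
This proves (a).

\medskip
\noindent\textbf{Proof of (b).} Use the preceding argument with $\epsilon=1$, and take $c_0\leq\min\{1,\beta_1\}$. Every stationary point $x\notin\mathcal V\cup\{0\}$ then satisfies $\|x\|<R$ and \eqref{eq:located}. By \eqref{eq:psi2}, $|\psi_\delta'(u_i^2-b_i)-\psi_\delta'(u_i^2-v_i^2)|$ is at most $C\gamma/\delta^2$ for an inlier and $C/\delta$ for an outlier. Hence Lemma \ref{lem:cov}(ii) gives
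\[
\E_n\Big[\big|\psi_\delta'(u^2-b)-\psi_\delta'(u^2-v^2)\big|\,u^2v^2\Big]\leq C_2\beta/\delta\leq C_2c_0 .
\]
If $\beta=0$, the left side is zero and Lemma \ref{lem:cov}(ii) is not needed. Combining this bound with \eqref{eq:deriv}, \eqref{eq:E2}, \eqref{eq:pert} and \eqref{eq:located}, we obtain
\[
\xs^\top\nabla^2F_\delta(x)\,\xs\leq-\kappa+2\mu+4\eta+4C_2c_0 .
\]
At the remaining stationary point $x=0$,
\[
\xs^\top\nabla^2F_\delta(0)\,\xs=2\xs^\top A(0)\xs\leq-2\,\E\big[\psi_1(V^2)V^2\big]+2\mu .
\]
Since $\mu\leq\eta+C_1c_0$, both right sides are at most $-c_0$ once $\eta$ and $c_0$ are small enough in terms of $K$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $f_0(x)=\E\, l_\delta\big(u^2-(a^\top x_0)^2\big)$ and $\bar f=(1-\pf)f+\pf f_0$. Apply Lemma \ref{lem:ulln} with $\phi(s)=l_\delta(s_1^2-s_2^2)$ to the inliers and to the outliers. It shows that $F_\delta\to\bar f$ in probability, uniformly on bounded sets.

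Write $x_0=\rho_\delta w$. We have $w^\top M(x_0)w=0$ by the definition of $\rho_\delta$. For $y\perp w$ we have $y^\top M(x_0)w=0$, because $a^\top w$ is symmetric and independent of $(v,a^\top y)$. Thus $\nabla f(x_0)=0$. Also $\nabla f_0(x_0)=0$, since $\psi_\delta(0)=0$. The Hessian formula \eqref{eq:deriv} gives $\nabla^2f\succeq-2I_p$ and
\[
\nabla^2f_0(x_0)=4\psi_\delta'(0)\,\E\big[(a^\top x_0)^2aa^\top\big]
=\frac{8K(0)}{\delta}\big(\rho_\delta^2I_p+2x_0x_0^\top\big).
\]
Take $C_0=1/(2K(0)\inf_\delta\rho_\delta^2)$, which is finite by Lemma \ref{lem:sphere}(b). Then $\nabla\bar f(x_0)=0$ and $\nabla^2\bar f(x_0)\succeq2I_p$.

Since $\Delta(x_0)=\sqrt{1+\rho_\delta^2}>1$, there is a closed ball $D$ centered at $x_0$ with $\Delta>1$ on $D$ and $\min_{\partial D}\bar f>\bar f(x_0)$. With probability tending to one, $\min_{\partial D}F_\delta>F_\delta(x_0)$ as well. The minimum of $F_\delta$ over $D$ is then attained in the interior. \qed

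\section{Conclusion}\label{sec:conclusion}

The benign landscape of SRPR follows from the exchangeability of the two factors of the residual, the monotonicity of $l_\delta'$, and routine concentration. The argument also separates two levels of robustness. The location of the stationary points tolerates a constant proportion of arbitrary corruptions, uniformly in the bandwidth. The absence of spurious local minima tolerates a proportion of order $\delta$, and no more. The factor $\log p$ enters only through Lemma \ref{lem:cov}(ii), and we have not determined whether Theorem \ref{thm:main}(b) needs it when corruptions are present.

\appendix
\section{Proofs of the Concentration Lemmas}

Besides the inequalities of Chebyshev and Hoeffding, we use three textbook facts.
\begin{enumerate}
\item[(F1)] For $k\geq p$, the singular values of a $k\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin}.
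\item[(F2)] The unit ball and the unit sphere of $\R^p$ have $t$-nets with at most $(1+2/t)^p$ points, by the volume argument of \cite[Lemma 5.2]{vershynin}.
\item[(F3)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ \cite[Theorem 5.6]{blm}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:ulln}]
Fix $r$, and call a function on $\R^3$ \emph{good} if the conclusion holds for it for every $\eta>0$. The good functions form a vector space. Below, functions inside expectations are evaluated at $(a^\top y,a^\top z,v)$.

The function $G(s)=1+s_1^2+s_2^2+s_3^4$ is good. Indeed, (F1) controls $\|\E_naa^\top-I_p\|$, and Chebyshev's inequality controls $(\E_n-\E)v^4$.

Every bounded Lipschitz function $\phi$ is good. On the event $\|\E_naa^\top\|\leq2$, Cauchy--Schwarz shows that $(y,z)\mapsto(\E_n-\E)\phi$ is Lipschitz, with a constant depending only on $\phi$. By (F2), it then suffices to bound $|(\E_n-\E)\phi|$ by $\eta/2$ at $e^{\lambda p}$ fixed pairs $(y,z)$. By Hoeffding's inequality, this fails with probability at most $2e^{\lambda p-\lambda' n}$. Here $\lambda,\lambda'>0$ depend only on $\phi,r,\eta$.

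In general, we may assume $|\phi|\leq G$. Choose a compactly supported Lipschitz function $\chi:\R^3\to[0,1]$ equal to $1$ on $\{G\leq T\}$. The function $H=G-G\chi$ is good by the first two cases. For $T$ large in terms of $r$ and $\eta$, we have $\E H\leq\E [G^2]/T\leq\eta$ for all $\|y\|,\|z\|\leq r$. Since $\phi\chi$ is continuous and compactly supported, there is a bounded Lipschitz $\phi_0$ with $|\phi\chi-\phi_0|\leq\eta$. Then $|\phi-\phi_0|\leq\eta+H$. On the events supplied by $\phi_0$ and $H$,
\[
|(\E_n-\E)\phi|\leq|(\E_n-\E)\phi_0|+2\eta+\E_nH+\E H\leq6\eta .
\]
Replacing $\eta$ by $\eta/6$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Part (i) is (F1) with $t=\sqrt k$. For (ii), we bound the seminorm
\[
\nu(y)=\Big(\frac1k\sum_{i\in I}v_i^2(a_i^\top y)^2\Big)^{1/2}
\]
on the unit sphere. With probability at least $1-C/k$, we have $\frac1k\sum_{i\in I}v_i^4\leq4$ and $\max_{i\in I}v_i^2\leq4\log k$. Condition on such values of the $v_i$. Then $\nu(\xs)\leq2$.

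Put $\ell=k/\log k$. Since $k\geq p\log p$ and $p\geq3$, we have $\ell\geq\max\{p/2,\log k\}$. For a unit vector $y\perp\xs$, the variables $a_i^\top y$ are still independent standard normals. As a function of them, $\nu(y)$ is $2\ell^{-1/2}$-Lipschitz and has mean at most $\sqrt2$. By (F3), $P(\nu(y)>8)\leq e^{-9\ell/2}$. Hence $\nu\leq8$ on a fixed $\frac12$-net of the unit sphere of $\xs^\perp$, except with probability $5^pe^{-9\ell/2}\leq e^{-\ell}\leq1/k$. On this event $\nu\leq16$ on that sphere, and so $\nu\leq18$ on the unit sphere of $\R^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. arXiv:2209.07058.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{chlw} J.-F. Cai, M. Huang, D. Li and Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416.

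\bibitem{ddp} D. Davis, D. Drusvyatskiy and C. Paquette. The nonsmooth landscape of phase retrieval. \emph{IMA Journal of Numerical Analysis}, 40, 2020. arXiv:1711.03247.

\bibitem{dr} J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. \emph{Information and Inference}, 8, 2019. arXiv:1705.02356.

\bibitem{em} Y. C. Eldar and S. Mendelson. Phase retrieval: stability and recovery guarantees. \emph{Applied and Computational Harmonic Analysis}, 36, 2014.

\bibitem{fgh} M. Fernandes, E. Guerre and E. Horta. Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics}, 39, 2021.

\bibitem{lrz} Z. Li, F. Ruan and Y. Zhang. Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858.

\bibitem{mz} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

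\bibitem{shechtman} Y. Shechtman, Y. C. Eldar, O. Cohen, H. N. Chapman, J. Miao and M. Segev. Phase retrieval with application to optical imaging: a contemporary overview. \emph{IEEE Signal Processing Magazine}, 32, 2015.

\bibitem{sqw} J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. \emph{Foundations of Computational Mathematics}, 18, 2018. arXiv:1602.06664.

\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{wdj} P. Wang, M. D\'iaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

\bibitem{zx} Z. Zheng and L. Xue. Smoothed robust phase retrieval. arXiv:2409.01570, September 2024.

\end{thebibliography}

\end{document}
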